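# How Many Correlation Functions Determine the Real Ginibre Ensemble?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sommers and Wieczorek used a Pfaffian generating functional to obtain all eigenvalue correlations of the real Ginibre ensemble from its 1-point density. We ask what survives if the real $N\times N$ matrix is only known to be isotropic, that is, invertible with a law invariant under left and right orthogonal multiplication. Exactly $\lceil N/2\rceil$ orders are then needed. The density of this order determines the ensemble, and we construct an isotropic matrix with rational determinant whose lower densities all equal the Gaussian ones. For large $N$ one order does much more. If the non-real eigenvalues have exactly Edelman's density, the density of real eigenvalues is fixed up to an exponentially small error, though not exactly for $N\ge3$. Moreover the Marchenko–Pastur law holds, and the real eigenvalues have the limiting Ginibre statistics at the edge and in the bulk away from the origin.

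## 1. Introduction

In [1] Sommers and Wieczorek, developing an idea of Sommers [2], solved the real Ginibre ensemble by an unusual route. The joint density of eigenvalues [3, 4] makes the generating functional a Pfaffian [5]. Instead of inverting the matrix in this Pfaffian, they read off its inverse from Edelman's density of non-real eigenvalues $z=x+iy$ [4],
$$
R_1^C(z)=\sqrt{\frac2\pi}\,|y|\,e^{y^2-x^2}\operatorname{erfc}(\sqrt2|y|)\sum_{n=0}^{N-2}\frac{|z|^{2n}}{n!}. \tag{1}
$$
The inverse is tridiagonal and gives every $n$-point density $R_n$, real arguments included. For odd $N$ one further entry is needed. They took it from the density $R_1^R$ of real eigenvalues, found by Edelman, Kostlan and Shub [6]. Thus the 1-point density appears to carry the whole ensemble. We ask how far this remains true when only the symmetry of the ensemble is known.

Call a real random $N\times N$ matrix $J$ *isotropic* if it is almost surely invertible and $UJV$ has the law of $J$ for all $U,V\in O(N)$. If $\Lambda_1,\dots,\Lambda_N$ are its eigenvalues, the $R_n$ are the symmetric measures on $\mathbb C^n$ defined by
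$$
Z[f]=\mathbb E\prod_i f(\Lambda_i),\qquad Z[1+\epsilon h]=\sum_n\frac{\epsilon^n}{n!}\int h(z_1)\cdots h(z_n)\,dR_n. \tag{2}
$$

The Gaussian correlations and their limits were also found by Forrester and Nagao [7] and by Borodin and Sinclair [8]. Pfaffian solutions followed for truncated orthogonal matrices [9], induced ensembles [10] and products [11, 12]. Each starts from a given matrix law. For general *complex* isotropic matrices, Kieburg and Kösters [13] showed that the joint density of all $N$ eigenvalues determines that law. For large real matrices, Tarnowski [14] argued heuristically that the real density is proportional to the square root of the complex one. We know of no published result that draws conclusions about a general real isotropic matrix from its low-order densities.

Here we prove three statements. The first gives the exact number of orders.

**Theorem 1.** *Let $N\ge2$.*

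*(a) The law of an isotropic matrix is determined by $R_{\lceil N/2\rceil}$. For even $N$ its restriction to non-real arguments suffices.*

*(b) There is an isotropic matrix whose $R_n$ equal those of the real Ginibre ensemble for all $n<N/2$, and whose determinant is almost surely rational.*

The law in (b) is singular with respect to the Gaussian. For odd $N$ its non-real eigenvalues nevertheless have exactly the Gaussian joint law, since fewer than $N/2$ of them lie in the upper half plane. So the real eigenvalues are indispensable precisely when $N$ is odd.

**Theorem 2.** *Let $J$ be isotropic with non-real density (1). Then $R_1^R$ differs from the Edelman–Kostlan–Shub density by a signed measure of total variation at most $4e^{-N/(2e)}$. For every $N\ge3$ there is such a $J$ for which the difference is not zero.*

**Theorem 3.** *For each $N$ let $J$ be isotropic with non-real density (1), and let $N\to\infty$.*

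*(a) The empirical spectral distribution of $J^TJ/N$ converges in probability to the Marchenko–Pastur law on $[0,4]$.*

*(b) Let $x_N/\sqrt N\to\rho\in(0,1)$, or let $x_N=\sqrt N$. Fix finitely many bounded intervals and shift them by $x_N$. The joint law of the numbers of real eigenvalues in these intervals differs by $o(1)$ in total variation from the same law for the real Ginibre ensemble.*

In particular the real eigenvalues converge to the Pfaffian processes of [7, 8]. Theorem 3 draws conclusions about typical samples from a hypothesis on a mean, and the complex analogue of (a) is false. Indeed, a Haar unitary matrix times a suitable random scalar has exactly the 1-point density of the complex Ginibre ensemble, yet all its singular values are equal.

The proofs rest on the fact that the tridiagonal structure of [1] persists without the Pfaffian. The non-real density of any isotropic matrix is a sum of contributions from the $2\times2$ diagonal blocks of its triangular factor. Sections 2 and 3 prepare this, and Sections 4–6 draw the consequences.

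## 2. Joint density of eigenvalues

Write $J=OL$ with $O$ orthogonal and $L$ lower triangular with positive diagonal $T_k=L_{kk}$. For the Gaussian ensemble the entries of $L$ are independent, $T_k\sim\chi_k$, and the entries below the diagonal are standard normal. Put
$$
F(dt)=\prod_k t_k^{1-k}\;\mathbb P(T\in dt). \tag{3}
$$
If $J$ has a density $P$, then $F$ has density $\mathrm{const}\cdot\int P(\operatorname{diag}t+Y)\,dY$, with $Y$ strictly lower triangular. Up to a power of $t_1\cdots t_N$ this is Harish-Chandra's Abel transform. We use two standard facts about it [15, 16].

**(H1)** An isotropic law is determined by its spherical transform, hence by $F$.

**(H2)** The map $P\mapsto F$ takes the bi-invariant functions in $C_c^\infty(GL_N(\mathbb R))$ onto the symmetric functions in $C_c^\infty((0,\infty)^N)$.

We need the eigenvalue law in terms of $F$, as [13] gives it in the complex case. The reduction to $2\times2$ blocks follows [4, 11, 12].

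### 2.1. Blocks of dimension two

For $t=re^{-u}$ and $t'=re^{u}$, let $\Pi(t,t';dz)$ be the measure $\kappa_u(\theta)\,d\theta$ on the half circle $z=re^{i\theta}$, $0<\theta<\pi$, where
$$
\kappa_u(\theta)=\frac1{2\pi}\,\frac{\cosh u\,\sin\theta}{\sinh^2u+\sin^2\theta}. \tag{4}
$$
For $u\neq0$ this is the geometric series $\pi^{-1}\sum_{j=1,3,\dots}e^{-j|u|}\sin j\theta$. Hence, for integers $j\ge1$ and by continuity for all $u$,
$$
\int_0^\pi\sin (j\theta)\,\kappa_u(\theta)\,d\theta=\begin{cases}\frac12e^{-j|u|},&j\text{ odd},\\0,&j\text{ even}.\end{cases} \tag{5}
$$

A bi-invariant function of a $2\times2$ matrix $B$ has the form $p(r,\operatorname{Tr}B^TB-2r^2)$ with $r^2=|\det B|$. For $\begin{pmatrix}x&b\\-c&x\end{pmatrix}$, with $bc=y^2$ and $\delta=b-c$, the second argument is $\delta^2$. For $\begin{pmatrix}t&0\\q&t'\end{pmatrix}$ it is $(t'-t)^2+q^2$. Polar coordinates in the $(v,q)$ plane give
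$$
\int_0^\infty\frac{p(r,\delta^2)\,\delta\,d\delta}{\sqrt{\delta^2+4y^2}}=\frac1\pi\iint_{\mathbb R^2}\frac{y\,p(r,v^2+q^2)}{v^2+4y^2}\,dv\,dq .
$$
Substitute $v=2r\sinh u$ and use $dt\,dt'=2r\,dr\,du$. On the upper half plane $\mathbb C_+$ we obtain
$$
d^2z\int_0^\infty\frac{p(r,\delta^2)\,\delta\,d\delta}{\sqrt{\delta^2+4y^2}}=\frac12\iiint p\big(\sqrt{tt'},(t'-t)^2+q^2\big)\,\Pi(t,t';dz)\,dq\,dt\,dt'. \tag{6}
$$
For Gaussian $p$ this reads
$$
\iint e^{-(t^2+t'^2)/2}\,\Pi(t,t';dz)\,dt\,dt'=e^{y^2-x^2}\operatorname{erfc}(\sqrt2y)\,d^2z. \tag{7}
$$

### 2.2. General dimension

Let $\Delta$ be the Vandermonde determinant, and let $\operatorname{Sym}$ denote the average over permutations of $t_1,\dots,t_N$. For a bounded symmetric Borel function $\varphi$ on $\mathbb C^N$ define
$$
\begin{aligned}
\widehat\varphi(t)=\operatorname{Sym}\sum_{M\le N/2}&\frac{2^{M-N}}{M!\,(N-2M)!}\sum_{\pm}\int\prod_{j=1}^M\Pi(t_{2j-1},t_{2j};dz_j)\\
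&\times(\varphi|\Delta|)(z_1,\bar z_1,\dots,z_M,\bar z_M,\pm t_{2M+1},\dots,\pm t_N).
\end{aligned} \tag{8}
$$
We claim that for every isotropic $J$ the measure $F$ is symmetric and
$$
\mathbb E\,\varphi(\Lambda)=\int\widehat\varphi\,dF. \tag{9}
$$

Suppose first that $J$ has a density $P$. For a block diagonal matrix $D$, let $\bar P(D)$ be the integral of $P(D+Y)$ over the entries $Y$ below the blocks. Multiplication by block diagonal orthogonal matrices acts isometrically on $Y$, so $\bar P$ is bi-invariant in each block. Taking one $2\times2$ block shows that $F$ is symmetric in any two neighbouring variables, hence symmetric.

On the matrices with $M$ non-real pairs use the real Schur decomposition $J=O(D+Y)O^T$. Its Jacobian [4] is a constant times
$$
|\Delta(\Lambda)|\prod_{j\le M}\frac{\delta_j}{\sqrt{\delta_j^2+4y_j^2}} .
$$
Integrate over $O$ and $Y$, and apply (6) in each block. This gives the $M$-th term of (9), up to a constant independent of $P$. By (7), the constants in (8) are the ones that reproduce the Gaussian joint density of [3, 4].

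Next, $\widehat\varphi$ is continuous when $\varphi$ is. This follows by dominated convergence, because $|\Delta|$ contains the factors $\sin\theta_j$ and $\sin\theta\,\kappa_u(\theta)\le\cosh u$. Taking $\varphi=1$ in (9) and using (H2), we find $\widehat1=\operatorname{Sym}\prod_kt_k^{k-1}$. So (9) can be written
$$
\mathbb E\,\varphi(\Lambda)=\mathbb E\,(\widehat\varphi/\widehat1)(T),\qquad|\widehat\varphi/\widehat1|\le\sup|\varphi| .
$$
For a general isotropic $J$, apply this to $J+\epsilon G$ with an independent Ginibre matrix $G$, and let $\epsilon\to0$. The symmetry of $F$ passes to the limit, and so does (9) for continuous $\varphi$. Both sides are measures, so (9) holds for Borel $\varphi$.

We note one consequence of the symmetry. The law of $(T_{k-1},T_k)$ is $t'$ times a symmetric measure in $(t,t')$. For bounded antisymmetric $g$ it follows that
$$
\mathbb E\,g(T_{k-1},T_k)=\mathbb E\,\vartheta_k\,g(T_{k-1},T_k),\qquad\vartheta_k=\frac{T_k-T_{k-1}}{T_k+T_{k-1}}. \tag{10}
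$$

### 2.3. Inversion

Let $M=\lfloor N/2\rfloor$. Restrict $R_{\lceil N/2\rceil}$ to $\mathbb C_+^M$ for even $N$, and to $\mathbb C_+^M\times(0,\infty)$ for odd $N$. Only the last term of (8) contributes. The angles have densities, so $\Delta\ne0$ almost everywhere and we may divide by $|\Delta|$.

Let $g\ge0$ be a continuous, compactly supported function of the radii $r_j>0$, and also of $t_N$ if $N$ is odd. Integrate against $g\prod_j\sin((2n_j+1)\theta_j)$. By (5) we obtain all joint moments of the variables $e^{-2|u_j|}$ under the measure $g\prod_je^{-|u_j|}\,F$. This measure is finite, since it is at most a constant times $\prod_kt_k^{k-1}F$.

Moments of bounded variables determine their distribution. We therefore know the image of $F$ in the variables $r_j$, $|u_j|$ and, for odd $N$, $t_N$. By symmetry we know $F$, and (H1) proves Theorem 1(a).

## 3. Generating functional

### 3.1. Product weights

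Let $\omega\neq0$ be a positive measure with finite support in $(0,\infty)$. Let $w$ be the sum of $\omega$ and its mirror image, and put $m_k=2\int t^{k-1}d\omega$ for $k\le N$. Insert
$$
F=\frac{2^N\omega^{\otimes N}}{m_1\cdots m_N}
$$
in the right side of (9), and call the resulting functional $Z_\omega[f]$. It need not come from a matrix. The corresponding $T_k$ are independent, with laws $2t^{k-1}\omega(dt)/m_k$, and we write $\mathbb E_\omega$ for their expectation.

The eigenvalue distribution now has the Lehmann–Sommers product form, with weight $w$ on $\mathbb R$ and pair weight $\Pi_\omega=\iint\Pi\,d\omega\,d\omega$ on $\mathbb C_+$. For $1\le k,l\le N$ put
$$
\begin{aligned}
\tilde A_{kl}={}&\iint f(s)f(s')\operatorname{sgn}(s'-s)\,s^{k-1}s'^{\,l-1}\,dw(s)\,dw(s')\\
&+4\int f(z)f(\bar z)\operatorname{Im}(\bar z^{k-1}z^{l-1})\,d\Pi_\omega(z).
\end{aligned} \tag{11}
$$
For odd $N$ add the artificial row and column of [1], with $\tilde A_{k,N+1}=\int f(s)s^{k-1}dw$, and set $m_{N+1}=1$. Then [1, Section 3], [5] give
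$$
Z_\omega[f]=\frac{\operatorname{Pf}\tilde A}{m_1\cdots m_N}. \tag{12}
$$
That derivation is algebraic and holds for any weights for which the integrals converge. Atoms do no harm, because $\Delta$ vanishes at coinciding points.

### 3.2. The tridiagonal inverse

Let $A$ be $\tilde A$ at $f=1$, and let $k<l\le N$. If $l-k$ is even, both terms of (11) vanish, by reflection symmetry and (5). If $l-k$ is odd, summing over signs turns the first term into
$$
2\iint t^{k-1}t'^{\,l-1}\big[\operatorname{sgn}(t'-t)+(-1)^{k-1}\big]\,d\omega\,d\omega .
$$
By (5) the second term is
$$
2\iint\max(t,t')^{k-1}\min(t,t')^{l-1}\,d\omega\,d\omega=2\iint t^{k-1}t'^{\,l-1}\big[1-\operatorname{sgn}(t'-t)\big]\,d\omega\,d\omega .
$$
Thus, for $k<l$, we have $A_{kl}=m_km_l$ if $k$ is odd and $l$ is even, and $A_{kl}=0$ otherwise. The artificial column obeys the same rule. Direct multiplication shows that the only nonzero entries of the inverse are
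$$
(A^{-1})_{k,k-1}=-(A^{-1})_{k-1,k}=\frac1{m_{k-1}m_k}. \tag{13}
$$

### 3.3. Polarization

A symmetric function whose integral against every $\omega^{\otimes N}$ vanishes is zero. To see this, take $\omega=\sum_ic_i\delta_{t_i}$ and extract the coefficient of $c_1\cdots c_N$.

Suppose now that $\psi$ is bounded and that the average of $\varphi$ equals $\mathbb E_\omega\psi(T)$ for every product weight. Then $\widehat\varphi=\operatorname{Sym}\big(\psi\prod_kt_k^{k-1}\big)$. By (9) and the symmetry of $F$,
$$
\mathbb E\,\varphi(\Lambda)=\mathbb E\,\psi(T)\quad\text{for every isotropic }J. \tag{14}
$$
This lets us apply the Pfaffian calculus of [1] to ensembles which are not Pfaffian.

## 4. 1-point density

Let $\dot A$ be the derivative of $\tilde A[1+\epsilon h]$ at $\epsilon=0$. For a product weight, (12) and (13) give
$$
\int h\,dR_1=\tfrac12\operatorname{Tr}A^{-1}\dot A=\sum_k\frac{\dot A_{k-1,k}}{m_{k-1}m_k}. \tag{15}
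$$

### 4.1. Non-real eigenvalues

If $h$ is supported in $\mathbb C_+$, then $\dot A_{k-1,k}=4\int h\,|z|^{2k-4}y\,d\Pi_\omega$ for $k\le N$. Polarization gives, for every isotropic $J$,
$$
\int h\,dR_1=\sum_{k=2}^N\mathbb E\Big[\frac1{T_k}\int h(z)\,y\,\Pi(T_{k-1},T_k;dz)\Big]. \tag{16}
$$

Let $B_k$ be the block of $L$ in rows and columns $k-1,k$. Then $B_k^TB_k$ is the Gram matrix of columns $k-1,k$ of $J$, projected off the later columns. Its law is invariant under conjugation by $O(2)$. Choose $k$ uniformly from $\{2,\dots,N\}$ and multiply $B_k$ on the left by an independent Haar orthogonal matrix. The result is an isotropic $2\times2$ matrix.

By (16), the non-real density of $J$ is $N-1$ times that of this small matrix. Theorem 1(a) in dimension two shows that it determines the law of the small matrix. Therefore *an isotropic matrix has density (1) if and only if*
$$
\sum_{k=2}^N\mathbb E\,g(T_{k-1},L_{k,k-1},T_k)=\sum_{k=2}^N\mathbb E\,g(\chi_{k-1},\xi,\chi_k) \tag{17}
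$$
*for all Borel $g\ge0$.* On the right the three variables are independent and $\xi$ is standard normal.

### 4.2. Real eigenvalues

The real density is even, so let $h$ be supported in $(0,\infty)$. For $k\le N$,
$$
\dot A_{k-1,k}=\iint h(t)(tt')^{k-2}\big[\,|t-t'|+(-1)^k(t+t')\big]\,d\omega\,d\omega .
$$
The bracket equals $2(t'-t)_++2t$ for even $k$ and $2(t'-t)_+-2t'$ for odd $k$. In (15) the last summands give $\frac12\mathbb E_\omega h(T_k)$ and $-\frac12\mathbb E_\omega h(T_{k-1})$, which cancel in pairs. For even $N$ the term $\frac12\mathbb E_\omega h(T_N)$ remains. For odd $N$ the artificial column supplies the same term. Hence every isotropic matrix satisfies
$$
2\int h\,dR_1=\mathbb E\,h(T_N)+\sum_{k=2}^N\mathbb E\Big[h(T_{k-1})\Big(1-\frac{T_{k-1}}{T_k}\Big)_+\Big]. \tag{18}
$$
The sum is determined by the non-real density. Only the law of $T_N$, the length of one column of $J$, remains to be found.

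Assume (1), and write $\chi_k$ also for the law of $\chi_k$. Subtracting two marginals in (17) gives
$$
\operatorname{Law}(T_N)-\operatorname{Law}(T_1)=\chi_N-\chi_1 .
$$
So $\operatorname{Law}(T_N)\ge(\chi_N-\chi_1)_+=\chi_N-\min(\chi_N,\chi_1)$. Since both laws have mass one,
$$
\|\operatorname{Law}(T_N)-\chi_N\|\le2\,\mathbb P(\chi_1^2>N/e)+2\,\mathbb P(\chi_N^2\le N/e)\le4e^{-N/(2e)}. \tag{19}
$$
Here we used $\mathbb P(\chi_1^2>s)\le e^{-s/2}$, and $\mathbb P(\chi_N^2\le sN)\le(se^{1-s})^{N/2}$ for $s<1$. With (18) this proves the bound in Theorem 2.

### 4.3. Changing the real density

Let $N\ge3$. Choose real $g_0,g_1\in C_c^\infty(0,\infty)$, with $g_1\ne0$, such that
$$
\int t^jg_0\,dt=\delta_{j0},\qquad\int t^jg_1\,dt=0\qquad(j\in\mathbb Z,\ |j|<N).
$$
For $1\le b\le N$ let $F_b=N!\operatorname{Sym}\prod_kt_k^{1-k}h_k(t_k)$, where $h_b=g_1$ and $h_k=g_0$ otherwise. Consider the signed law $\prod_kt_k^{k-1}F_b$ of $T$. Integrating out $t_j$ kills a term unless $t_j$ occupies the $j$-th factor and $j\ne b$.

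Consequently the total mass is zero. The marginal of $T_N$ is $g_1$ if $b=N$, and zero otherwise. The marginal of $(T_{k-1},T_k)$ vanishes unless $b\in\{k-1,k\}$, and then equals
$$
h_{k-1}(t)h_k(t')+\frac{t'}t\,h_k(t)h_{k-1}(t').
$$
Call this $\gamma^-$ if $b=k-1$ and $\gamma^+$ if $b=k$. Neither depends on $k$. The sum of the pair marginals over $k$ is therefore $\gamma^-$ for $b=1$, $\gamma^-+\gamma^+$ for $b=2$, and $\gamma^+$ for $b=N$. It vanishes for $F_1-F_2+F_N$.

By (H2) this combination is the transform of a bi-invariant test function. Add a small multiple $\epsilon$ of that function to the Gaussian density. By (16) the non-real density is still (1), while by (18) the real density changes by $\frac\epsilon2g_1(|x|)$. This completes the proof of Theorem 2.

## 5. Correlation functions of order below $N/2$

### 5.1. Invisible perturbations

Call a finite signed bi-invariant measure on $GL_N(\mathbb R)$ *invisible* if it contributes nothing to $R_n$ for $0\le n<N/2$. The case $n=0$ says that its mass is zero.

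Let $h$ be bounded and let $\varphi$ be the coefficient of $\epsilon^n$ in $\prod_i(1+\epsilon h(\Lambda_i))$. Each term of the Pfaffian (12) is a product of $\lceil N/2\rceil$ entries. If $n<N/2$, each contribution to $\epsilon^n$ contains an entry of the unperturbed matrix $A$. That entry is zero or has a factor $m_k$ with $k\le N$. By polarization,
$$
\widehat\varphi(t)=\operatorname{Sym}\sum_{k=1}^Nt_1^{k-1}\psi_k(t_2,\dots,t_N) \tag{20}
$$
with locally bounded Borel functions $\psi_k$.

Suppose that the transform of a measure is $F=\partial_1^N\cdots\partial_N^NH$ in the sense of distributions, with $H$ compactly supported in $(0,\infty)^N$. For $k\le N$, the marginal of $t_1^{k-1}F$ in $t_2,\dots,t_N$ then vanishes. By (9) and (20) the measure is invisible.

### 5.2. A matrix with rational determinant

We iterate an oscillating perturbation, in the manner of Riesz products and convex integration. Let $P$ be a bi-invariant function on $GL_N(\mathbb R)$ which is integrable, strictly positive and lower semicontinuous. Choose a bi-invariant test function $a_0$ with $0\le a_0\le P/2$ and $\int a_0\ge\frac13\int P$. Let $H_0$ be its transform, and put $D=t_1\cdots t_N$.

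On the real line let $b_0=\sum_{j\in\mathbb Z}\delta_j-1$. Let $b_r$ be the periodic primitive of $b_{r-1}$ with mean zero; it is bounded for $r\ge1$. For a positive integer $\lambda$, Leibniz's rule gives
$$
\lambda^{-N^2}\partial_1^N\cdots\partial_N^N\big[b_{N^2}(\lambda D)\,D^{N-N^2}H_0\big]=\sum_{r=0}^{N^2}\lambda^{-r}b_r(\lambda D)\,H_r, \tag{21}
$$
where the $H_r$ are symmetric test functions independent of $\lambda$. By (H2) each $H_r$ is the transform of a bi-invariant test function $a_r$.

Since $T_1\cdots T_N=|\det J|$, the measure (21) is the transform of $\sum_r\lambda^{-r}b_r(\lambda|\det J|)\,a_r$. This measure is therefore invisible. Adding it to $P$ gives $\mu+P'$, where
$$
\mu=a_0\sum_j\delta(\lambda|\det J|-j),\qquad P'=P-a_0+\sum_{r\ge1}\lambda^{-r}b_r(\lambda|\det J|)\,a_r .
$$
The measure $\mu$ is positive, bi-invariant and carried by matrices with rational determinant. The last sum is uniformly $O(1/\lambda)$ and is supported in a fixed compact set, on which $P$ has a positive minimum. For large $\lambda$ we thus have $P'\ge P/4$ and $\int P'\le\frac34\int P$. After a change on the null set where $b_1$ jumps, $P'$ is again lower semicontinuous.

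Start from the Gaussian density and repeat this step. We obtain measures $\mu_1,\mu_2,\dots$ and remainders whose mass tends to zero. Hence $\sum_i\mu_i$ is an isotropic probability law with the Gaussian $R_n$ for all $n<N/2$, and its determinant is rational. This proves Theorem 1(b).

## 6. Large $N$

We now assume (1), and hence (17). Constants $C$ do not depend on $N$, and $\|\cdot\|_q$ is the $L^q$ norm.

### 6.1. Rows of the triangular factor

Let $L^{(k)}$ be the leading $k\times k$ block of $L$, and put
$$
S_k=L^{(k)T}L^{(k)},\quad X_k=T_k^2,\quad\tau_k=\frac{\operatorname{Tr}S_k}k,\quad\sigma_k=\tau_k-k,\quad V_k=\frac1{k-1}\sum_{i<k}L_{ki}^2 .
$$
Let $\mathcal G_k$ be generated by the spectra of $S_k,\dots,S_N$, with $\mathcal G_0=\mathcal G_1$. For $j>k$ the variable $X_j=\det S_j/\det S_{j-1}$ is $\mathcal G_k$-measurable. An orthogonal mixing of the first $k$ columns of $J$ conjugates $S_k$ and preserves these spectra. So, given $\mathcal G_k$, the matrix $S_k$ is uniform on its orthogonal conjugacy class.

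Mixing the first $k-1$ columns shows that, given $T_k$ and $V_k$, the row $(L_{ki})_{i<k}$ is uniform on a sphere. Thus $L_{k,k-1}$ has conditional second moment $V_k$ and fourth moment $3V_k^2/c_k$, where $c_k=(k+1)/(k-1)$.

Apply (17) to $\eta(t')(\xi^4/3-2\xi^2+1)$, with $\eta\ge0$ bounded. The right side is zero. Completing the square on the left gives the identity
$$
\sum_{k=2}^N\mathbb E\,\eta(T_k)\frac{(V_k-c_k)^2}{c_k}=\sum_{k=2}^N\frac{2\,\mathbb E\,\eta(T_k)}{k-1}.
$$
This is the step at which a mean density controls fluctuations. Since $1<c_k\le3$, it implies
$$
\sum_{k=2}^N\mathbb E\,\eta(T_k)(V_k-1)^2\le20\sum_{k=2}^N\frac{\mathbb E\,\eta(T_k)}{k-1},\qquad\sum_{k=2}^N\|V_k-1\|_2^2\le C\log N. \tag{22}
$$

Given $\mathcal G_k$, we can write $X_k=\langle e,Se\rangle$ with $S$ fixed and $e$ uniform on the unit sphere of $\mathbb R^k$. On this sphere $X_k-\tau_k$ is an eigenfunction of the Laplacian with eigenvalue $-2k$, and
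$$
|\nabla X_k|^2=4\big(|Se|^2-\langle e,Se\rangle^2\big)=4(k-1)X_kV_k .
$$
Integration by parts gives, for $\phi\in C^1$,
$$
\mathbb E\big[(X_k-\tau_k)\phi(X_k)\mid\mathcal G_k\big]=\frac{2(k-1)}k\,\mathbb E\big[X_kV_k\,\phi'(X_k)\mid\mathcal G_k\big]. \tag{23}
$$

By (17) we have $\mathbb Ee^{X_k/4}\le C2^{N/2}$, so $\|X_k\|_4\le CN$. Then (22) and (23) give $\|X_k-\tau_k\|_2^2\le CN\log N$. The fourth-moment bound and (19) give $\mathbb E(X_N-N)^2=2N+o(1)$.

The relation $\operatorname{Tr}S_k=\operatorname{Tr}S_{k-1}+X_k+(k-1)V_k$ can be written
$$
\sigma_k-\sigma_{k-1}=V_k-1+\frac{X_k-\tau_k}{k-1}. \tag{24}
$$
Summing downward from $N$ and using (22), we find for all $k$
$$
\|\sigma_k\|_2+\|X_k-k\|_2\le C\sqrt N\log^2N. \tag{25}
$$

At the edge we need slightly more. In (22) take for $\eta$ the indicator of $|t^2-N|\le N^{3/5}$. By (25), $\mathbb E\,\eta(T_k)\le CN^{-1/5}\log^4N$ for $k<N-2N^{3/5}$, so the right side tends to zero. Hence $V_N\to1$ in probability. By (23) and Fatou's lemma,
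$$
\mathbb E\,\sigma_N^2=\mathbb E(X_N-N)^2-\frac{2(N-1)}N\,\mathbb E\,X_NV_N=o(N). \tag{26}
$$

### 6.2. Singular values

The link between the $T_k$ and the limiting singular values goes back to Newman [17]. We give a direct argument, which needs no control of extreme singular values.

Fix $0<s<1$ and let $j=\lfloor sN\rfloor$. We first note that
$$
\sum_{k>N-j}\mathbb E\,|\log(X_k/k)|=o(N).
$$
On $\{X_k\ge k/2\}$ this follows from (25). The complementary events have probabilities summing to $O(\log^4N)$, and (17) gives $\sum_k\mathbb E\log^2(X_k/N)\le CN$. The Cauchy–Schwarz inequality disposes of them.

Let $W=J^TJ/N$, and let $e_j(W)$ be the $j$-th elementary symmetric function of its eigenvalues. The product $\prod_{k>N-j}(X_k/N)$ is a principal minor of $W$. Given the spectrum, it is distributed as $\det(G^TWG)/\det(G^TG)$, where we take $W$ diagonal and $G$ an $N\times j$ Gaussian matrix.

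By the Cauchy–Binet formula, $\det(G^TWG)=j!\,e_j(W)\,Y$. Here $Y$ is a convex combination of variables distributed as $\prod_{i\le j}\chi_i^2/i$ with independent factors. Thus $\mathbb EY=1$, and concavity gives $\mathbb E\log Y\ge-\sum_{i\le j}2/i$. So $\mathbb E|\log Y|\le C\log N$, uniformly in $W$. Treating the denominator in the same way, we obtain in probability
$$
\frac1N\log e_{\lfloor sN\rfloor}(W)\to\Phi(s)=\int_0^s\log\frac{(1-u)^2}u\,du .
$$

By Newton's inequalities $\log e_j$ is concave in $j$. For $v>0$ it follows that
$$
\frac1N\log\det(1+vW)=\frac1N\log\sum_jv^je_j(W)\to\max_s\,[s\log v+\Phi(s)],
$$
where the maximum is attained at the interior point with $s=v(1-s)^2$. The left side is convex in $\log v$, so its derivative converges too. Hence $N^{-1}\operatorname{Tr}(1+vW)^{-1}$ tends to the positive root of $vg^2+g=1$. This characterizes the Marchenko–Pastur law and proves Theorem 3(a).

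### 6.3. Parities of eigenvalue counts

Following Tribe and Zaboronski [18], we study the real eigenvalues through parities. This subsection applies to every isotropic matrix.

Let $n(a)$ be the number of real eigenvalues in $(-\infty,a]$, and fix $0<a_1<\dots<a_p$. In the exterior algebra of $\mathbb R^p$ put
$$
v_k=\sum_{i=1}^p\mathbf 1[T_k>a_i]\,\mathbf e_i,\qquad\beta=\sum_{k=2}^N\vartheta_k\,v_k\wedge v_{k-1}.
$$
We claim that there is a linear form $\mathcal L$, depending only on $p$ and the parity of $N$, such that
$$
\mathbb E\prod_{i=1}^p(-1)^{n(a_i)}=\mathbb E\,\mathcal L\big((1+v_N)\wedge\exp\beta\big). \tag{27}
$$

By (14) it is enough to treat product weights. Take $f(s)=(-1)^{\#\{i:\,s\le a_i\}}$ on $\mathbb R$ and $f=1$ elsewhere. With $a_0=-\infty$ we can write
$$
(f(s)f(s')-1)\operatorname{sgn}(s'-s)=\sum_{i,j=0}^pK_{ij}\,\mathbf 1[s>a_i]\,\mathbf 1[s'>a_j],
$$
where the skew-symmetric matrix $K$ depends only on $p$. Thus $\tilde A=A+UKU^T$, with $U_{ki}=\int_{s>a_i}s^{k-1}dw$, and $U_{N+1,i}=1$ for odd $N$. By the fermionic Wick theorem, $Z_\omega[f]$ is a fixed linear combination of the principal Pfaffians of $U^TA^{-1}U$. Equivalently, it is a linear form in the exponential of this 2-form.

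By (13) the 2-form is $\sum_ku_k\wedge u_{k-1}$, where $u_k$ is the $k$-th row of $U$ divided by $m_k$. For $k\le N$ we have $u_k=\frac12\bar v_k+\mathbf 1[k\text{ odd}]\,\mathbf e_0$, with $\bar v_k=\mathbb E_\omega v_k$. The terms containing $\mathbf e_0$ cancel in pairs. What remains is $\frac14\sum_{k=2}^N\bar v_k\wedge\bar v_{k-1}$ and one boundary term. This term is $\frac12\bar v_N\wedge\mathbf e_0$ for even $N$, and $(\mathbf e_0+\dots+\mathbf e_p)\wedge(\frac12\bar v_N+\mathbf e_0)$ for odd $N$. Therefore
$$
Z_\omega[f]=\mathcal L\Big((1+\bar v_N)\wedge\exp\sum_{k=2}^N\bar v_k\wedge\bar v_{k-1}\Big)
$$
for a suitable $\mathcal L$. Expand the exponential here and in (27). A term with a repeated index $k$ vanishes. The other terms agree in expectation, by independence and (10). This proves (27).

All moments of $\beta$ have universal bounds. To see this, fix $a>0$ and put
$$
q_k=\vartheta_k\big(\mathbf 1[T_k>a]-\mathbf 1[T_{k-1}>a]\big)\in[0,1],\qquad Q(a)=\sum_{k=2}^Nq_k .
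$$
Given $\mathcal G_k$, the variables $T_1,\dots,T_k$ come from an isotropic $k\times k$ matrix. So (10) makes $\mathbb E[\sum_{j\le k}q_j\mid\mathcal G_k]$ a telescoping sum, which is at most $1$. Consequently $\mathbb E[\sum_{j\le k}q_j\mid\mathcal G_{k-2}]\le3$, while $q_k,\dots,q_N$ are $\mathcal G_{k-2}$-measurable. Expand $Q(a)^r$ and sum repeatedly over the smallest index, as in Khasminskii's lemma. This gives $\mathbb E\,Q(a)^r\le3^rr!$. Since $|\beta_{ij}|\le Q(a_i)+Q(a_j)$,
$$
\mathbb E\,|\beta_{ij}|^r\le6^rr!\qquad(r=1,2,\dots). \tag{28}
$$

### 6.4. Local statistics

Write $x=x_N$ and define
$$
Z_k=\frac{X_k-x^2}{2x},\qquad\nu_N(g)=\frac1{2x}\sum_{k=2}^Ng(Z_{k-1},Z_k),
$$
$$
\nu(g)=\int_{-\infty}^{y_*}\mathbb E\,g\Big(y+\frac{\xi}{\sqrt2},\,y+\frac{\xi'}{\sqrt2}\Big)\,dy .
$$
Here $\xi,\xi'$ are independent standard normal variables, $y_*=\infty$ in the bulk and $y_*=0$ at the edge.

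*The mean.* Suppose that $g_N\to g$ locally uniformly off finitely many lines, that $g$ is continuous off these lines, and that
$$
|g_N(z,z')|\le C(1+|z-z'|)\,\mathbf 1\big[|z|\le C+|z-z'|\big]. \tag{29}
$$
By (17), $\mathbb E\,\nu_N(g_N)$ may be computed in the Gaussian ensemble. There $Z_k=y_k+\zeta_k$ with $y_k=(k-x^2)/(2x)$. The $\zeta_k$ are independent and have uniformly bounded fourth moments. For bounded $y_k$ they are asymptotically centred normal with variance $\frac12$. By (29), the $k$-th term has absolute expectation at most $C(1+|y_k|)^{-2}$. Dominated convergence gives
$$
\mathbb E\,\nu_N(g_N)\to\nu(g). \tag{30}
$$

*Concentration.* We return to the given ensemble. Let $I=\{k\le N:|k-x^2|\le N^{3/5}\}$ and $k_0=\max I$. For $k\in I$ put
$$
Y_k=\frac{X_k-\tau_k}{\sqrt2\,x},\qquad\Gamma_k=\frac{(k-1)X_kV_k}{k\,x^2}.
$$
By (23), $\mathbb E[Y_k\phi(Y_k)\mid\mathcal G_k]=\mathbb E[\Gamma_k\phi'(Y_k)\mid\mathcal G_k]$. For a 1-Lipschitz test function the solution of Stein's equation satisfies $|\phi'|\le1$ [19, Lemma 2.4]. The conditional law of $Y_k$ is therefore within Wasserstein distance $\mathbb E[|\Gamma_k-1|\mid\mathcal G_k]$ of the standard normal law.

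Apply the conditional quantile coupling for $k=k_0,k_0-1,\dots$, using auxiliary uniform variables at atoms. Since $Y_k$ is $\mathcal G_{k-1}$-measurable, we obtain independent standard normal variables $\xi_k$, independent of $\mathcal G_{k_0}$, with $\mathbb E|Y_k-\xi_k|\le\mathbb E|\Gamma_k-1|$. From (22), (24) and (25),
$$
\sum_{k\in I}\mathbb E|\Gamma_k-1|\le C\sum_{k\in I}\big(\|V_k-1\|_2+N^{-2/5}\big)\le CN^{3/10}\log N,
$$
$$
\max_{k\in I}\mathbb E|\sigma_k-\sigma_{k_0}|\le CN^{3/10}\log N .
$$
As $|I|=O(N^{3/5})$ and $x$ has order $\sqrt N$, we conclude that
$$
\sum_{k\in I}\mathbb E|Z_k-Z_k'|=o(x),\qquad Z_k'=\frac{k-x^2+\sigma_{k_0}}{2x}+\frac{\xi_k}{\sqrt2}. \tag{31}
$$

Let $g\ge0$ be Lipschitz with compact support, and consider the part of $\nu_N(g)$ with $k-1,k\in I$. By (31) we may replace $Z$ by $Z'$ in it. Given $\sigma_{k_0}$, the new sum has 1-dependent terms and variance $O(1/x)$. Its conditional mean is a Riemann sum which tends to $\nu(g)$ in probability. For this we use (25) in the bulk and (26) at the edge.

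The omitted terms are nonnegative, so $\mathbb E(\nu(g)-\nu_N(g))_+\to0$. Together with (30) this shows that $\nu_N(g)\to\nu(g)$ in $L^1$. By linearity the same holds for Lipschitz $g$ of either sign.

For $g_N\to g$ as in (29), approximate $g$ in $L^1(\nu)$ by a compactly supported Lipschitz function $\tilde g$. Applying (30) to $|g_N-\tilde g|$, we obtain
$$
\nu_N(g_N)\to\nu(g)\quad\text{in }L^1. \tag{32}
$$

*Parities.* Take $a_i=x+\alpha_i$ with fixed $\alpha_i$. The $k$-th term of $\beta_{ij}$ vanishes unless $a_i$ or $a_j$ separates $T_{k-1}$ from $T_k$. In that case $T_k+T_{k-1}\ge x/2$ for large $N$. Moreover
$$
2x\,\vartheta_k=\frac{4x^2}{(T_k+T_{k-1})^2}\,(Z_k-Z_{k-1}).
$$
Hence $\beta_{ij}=\nu_N(g_N)$ for functions to which (32) applies. With (28), $\beta$ converges in every $L^r$ to a constant which does not depend on the ensemble. By (19), $\mathbb E\,v_N$ differs by $o(1)$ from its Gaussian value. So every expectation (27) differs by $o(1)$ from its Gaussian value. The same is then true of the joint law of any finite set of these parities.

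*Counts.* Cut the given intervals into cells of length at most $\epsilon$. Let $n_c$ be the number of real eigenvalues in the cell $c$, and let $\bar n_c\in\{0,1\}$ be its parity. The explicit expressions of [1, Section 5.5] show that the Gaussian real 2-point density is bounded for positive arguments, uniformly in $N$. In the Gaussian ensemble we therefore have
$$
\mathbb E\sum_c(n_c-\bar n_c)\le\sum_c\mathbb E\,n_c(n_c-1)\le C\epsilon .
$$
In the given ensemble the left side differs from its Gaussian value by $o(1)$, by Theorem 2 and the result on parities. In both ensembles, then, $n_c=\bar n_c$ for all $c$ with probability at least $1-C\epsilon-o(1)$. Letting $N\to\infty$ and then $\epsilon\to0$ proves Theorem 3(b).

## 7. Conclusions

We have determined what the method of [1] owes to the Pfaffian and what it owes to symmetry alone. The exact reconstruction of all correlations from the first one cannot be extended to isotropic matrices for any $N\ge3$. In that class $\lceil N/2\rceil$ orders are necessary and sufficient, and with fewer orders even absolute continuity can fail.

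The tridiagonal structure does extend. For every isotropic matrix the non-real density encodes the average law of the $2\times2$ diagonal blocks of the triangular factor. It gives the real density up to the law of a single column length. When the non-real density is Edelman's, the same information forces the Marchenko–Pastur law and the Ginibre statistics of real eigenvalues, at the edge and in the bulk away from the origin.

We do not know whether the exponent $1/(2e)$ in Theorem 2 is optimal. We have also not treated the local statistics at the origin, or those of the non-real eigenvalues.
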